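# Limits of Coding for Security in Networks with Adversarial Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a secret through a directed acyclic network in which $z$ relays eavesdrop. If these relays were known, routing around them would achieve $U(z)$, the smallest min-cut left by deleting $z$ relays. We show that when they are unknown the capacity can be $O(z^{-1/4})\,U(z)$, even though every node may use private randomness and arbitrary nonlinear operations. We also determine, up to a constant factor, the rate that min-cuts guarantee when the network has a margin. For $b>z$ and $\varepsilon=1-z/b$, routing achieves $\varepsilon U(b-1)$ in every network. We prove that, whenever $\varepsilon\ge 1/\log_2 b$, there is a network on which no code exceeds $102$ times this rate. On an explicit family we determine the capacity up to a constant factor, and it is of the order of the geometric mean of the routing rate and $U(z)$. We give corresponding worst-case bounds for jamming nodes. The eavesdropping converses extend to linear key-relay protocols on undirected networks with unlimited public discussion.

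## I. Introduction

In the wiretap network of Cai and Yeung [1], an eavesdropper reads any $z$ links of a network with unit-capacity links. The secrecy capacity is the min-cut that remains after the worst $z$ links are deleted. In that model it costs nothing not to know where the eavesdropper is.

Che, Chen, Ho, Jaggi and Langberg [2] studied an adversary who occupies $z$ nodes instead. They characterized the best secure routing rate by a linear program. Their examples show that coding can do better, and that keys generated at relays can help further. They left open what general codes achieve. Exact answers to such questions are hard to obtain: related single-unicast problems are as hard as multiple-unicast network coding [3]. We ask whether general codes at least make the min-cut *approximately* achievable.

The benchmark is $U(z)$, the smallest min-cut left by deleting $z$ relays. Results on network interdiction show that routing always achieves $U(z)/(z+1)$ [4]. If only the source has randomness, a loss of this order is unavoidable. When $z+1$ parallel relays follow a narrow cut, all $z+1$ of their shares must pass through that cut (compare [5, Fig. 4]).

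Relay randomness removes this obstacle, since the shares can be created after the cut. It also allows unit rate whenever a single path survives each attack [6], [7]. Cui, Ho and Kliewer [5] showed that some loss remains: in one of their link-tapping examples the min-cut benchmark is $2$ and the capacity is at most $5/3$. Arbitrary families of wiretap sets can encode general secret sharing [8], for which unbounded overheads are known [9]. For an adversary free to choose any $z$ nodes, however, we know of no earlier result that rules out achieving a constant fraction of $U(z)$ with relay randomness.

We rule this out, by a factor of order $z^{1/4}$. We then compare codes with routing. Suppose the min-cut stays at least $U$ after deleting $(1+\alpha)z$ nodes, for a fixed $\alpha\in(0,1]$. Routing secures a rate of order $\alpha U$. We show that for all large $z$, no coding scheme can guarantee a larger order. These are worst-case statements, and coding may still help greatly on a particular network.

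The proofs have two parts. The first is a network with three layers of relays, built from a list of matchings. An adversary with the right budget can isolate any one matching, but cannot make the min-cut small. The second is a pair of entropy inequalities showing that one code cannot serve all the matchings efficiently. One inequality telescopes over the directions of a cube, in the spirit of Csirmaz's secret-sharing bounds [9], [10]. The other hides a random set of relays and averages as in the area theorem for erasure channels [11]. We also adapt from [5] the device of protecting a resource by splitting it into many small copies.

### A. Notational Conventions

Sets are calligraphic and random variables are boldface. For a family $(\mathbf O_e)$, we write $\mathbf O(\mathcal I)$ for the subfamily indexed by $\mathcal I$ and $\mathbf O$ for the whole family. Logarithms have base two.

## II. Model

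### A. Network Model

A network $\mathcal G$ is a finite directed acyclic graph with source $s$ and terminal $t$. The other nodes are *relays*. Edges have unit capacity, and parallel edges are allowed. Define
$$U(k)=\min_{|\mathcal Z|\le k}\ \operatorname{mincut}_{s,t}(\mathcal G-\mathcal Z),$$
where $\mathcal Z$ ranges over sets of relays.

### B. Source and Network Encoding

The source has a uniform message $\mathbf M$. Every node has a private random variable on an arbitrarily large finite alphabet. These variables and $\mathbf M$ are mutually independent.

A code runs for $n$ steps. In each step the nodes act in topological order and send one bit on each outgoing edge. A bit may be any function of the sender's private variable, the bits it has received, and, at $s$, the message. Operations on whole packets can be implemented by pipelining, with vanishing loss of rate.

### C. Adversarial Models and Communication Goals

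We use the four models of [2]. In each, the adversary knows the code and selects a set $\mathcal Z$ of at most $z$ relays in advance.

1. **Localized eavesdropping (E).** The relays in $\mathcal Z$ follow the code. The adversary sees their inputs and private variables, and hence their outputs.
2. **Localized jamming (J).** The adversary chooses the outputs of $\mathcal Z$ as causal, possibly random, functions of its inputs.
3. **Localized eavesdropping and jamming (EJ).** The adversary has the powers of model J and also tries to learn $\mathbf M$.
4. **Causal omniscient jamming (O).** As in J, but the adversary may use all bits sent so far anywhere in the network.

### D. Code Parameters

A rate $R$ is achievable if a sequence of codes with $n\to\infty$ has $\liminf H(\mathbf M)/n\ge R$ and vanishing decoding error under every attack. In models E and EJ, the mutual information between $\mathbf M$ and the adversary's view must also be $o(n)$. Our converses therefore hold for strong and perfect secrecy as well.

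Let $C_X(z)$ be the supremum of achievable rates in model $X$. For integers $b>z\ge1$, define the *margin* $\varepsilon=1-z/b$ and the *guarantee*
$$\gamma_X(z,b)=\inf_{\mathcal G}\frac{C_X(z)}{U(b-1)}.$$
The infimum is over networks with $U(b-1)>0$. In the jamming models we also impose the usual connectivity condition $U(2z)>0$. The network consisting of one edge shows that $\gamma_X\le1$.

## III. Preliminaries

### A. Routing Linear Program

Following [2], let $\rho(z)$ be the maximum of $\sum_pF(p)-\lambda$ over $\lambda$ and nonnegative flows $F(p)$ on $s$–$t$ paths, subject to
$$\sum_{p\ni e}F(p)\le1\quad\text{for all edges } e,\qquad \sum_{p\cap\mathcal Z\ne\emptyset}F(p)\le\lambda\quad\text{for all } |\mathcal Z|\le z .$$
The next lemma is the standard capping argument from network interdiction [4], [12].

**Lemma 1.** *There is a rational flow of value $U(b-1)$ that sends at most $U(b-1)/b$ through each relay. Hence $\rho(z)\ge\varepsilon U(b-1)$.*

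*Proof.* Give every relay capacity $\theta=U(b-1)/b$, and consider a separator consisting of relays and edges. If it has at least $b$ relays, their capacity is at least $U(b-1)$. Otherwise it has at least $U(b-1)$ edges. The max-flow min-cut theorem gives the flow. Take $\lambda=z\theta$. ∎

### B. Threads

A *thread* is a union of $s$–$t$ paths. The next lemma combines the unit-rate scheme of [6], [7] with coset coding [13].

**Lemma 2.** *Suppose $m$ threads use each edge at most $\tau$ times. Suppose also that for every $|\mathcal Z|\le z$, at least $k$ of them contain an $s$–$t$ path avoiding $\mathcal Z$. Then $C_E(z)\ge k/\tau$. In particular, $C_E(z)\ge\rho(z)$.*

*Proof.* Work over a field of size $2^\ell\ge m$, and let $V$ be a $k\times m$ Vandermonde matrix in which any $k$ columns are independent. The source chooses $\mathbf w$ uniformly subject to $V\mathbf w=\mathbf M$. In thread $i$, it splits $\mathbf w_i$ into uniformly random summands, one per outgoing edge. Each relay adds its incoming symbols in that thread and splits the sum in the same way. Its private variable consists of all but one of its outgoing symbols in each thread. The terminal recovers $\mathbf w$ by addition.

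Given $\mathbf M$, the edge symbols are uniform over all assignments that satisfy conservation in every thread and encode $\mathbf M$. Fix $\mathcal Z$, and choose paths avoiding it in $k$ different threads. Adding suitable constants along these paths maps the assignments for one message bijectively to those for any other message. No symbol incident to $\mathcal Z$ changes, so secrecy is perfect.

For the last assertion, scale a rational optimum of the linear program by a common denominator $\tau$, and use its paths as threads. ∎

## IV. Main Results

Table I gives the fraction of $U(b-1)$ that can be guaranteed in each model. In the EJ column, $b>2z$ and $\varepsilon'=1-2z/b$.

| | Eavesdropper (E) | Jammer (J or O) | Eavesdropper/jammer (EJ) |
|---|---|---|---|
| Routing guarantees | $\varepsilon$ | $\varepsilon$ | $\varepsilon'$ |
| No code guarantees more than | $68\varepsilon+\dfrac{34}{\log b}$ | $\dfrac1{\lfloor1/\varepsilon\rfloor}$ | $136\varepsilon'+\dfrac{34}{\log(b-z)}$ |

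*Table I. Worst-case guarantees. The jamming entries assume $U(2z)>0$.*

The first theorem shows that routing has the best possible guarantee, up to a constant factor, whenever $\varepsilon\ge1/\log b$.

**Theorem 1.** *For all $b>z\ge1$,*
$$\varepsilon\le\gamma_E(z,b)\le68\varepsilon+\frac{34}{\log b}.$$

For smaller margins the loss is polynomial.

**Theorem 2.** *For all $b>z\ge1$,*
$$\gamma_E(z,b)\le12\sqrt\varepsilon+9b^{-1/4}.$$
*In particular, for every $z\ge1$ there is a network with $U(z)>0$ and*
$$C_E(z)\le21\,(z+1)^{-1/4}\,U(z).$$

An outer bound that remains valid when $\mathcal Z$ is revealed to the code designer is at least $U(z)$. By Theorem 2, every such bound can be polynomially loose.

On one family of networks we can locate the capacity itself.

**Theorem 3.** *Let $q\ge2$ be even, $z=q^4-q^2/2$ and $h=q^5$. There is an explicit network with*
$$\frac h8\le\rho(z)\le h,\qquad \frac{qh}4\le C_E(z)\le\sqrt2\,qh,\qquad \frac{q^2h}4\le U(z)\le q^2h .$$

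The jamming entries of Table I need only short additional arguments.

**Theorem 4.** *For $b>z\ge1$ and $X\in\{J,O\}$, we have $\varepsilon\le\gamma_X(z,b)\le1/\lfloor1/\varepsilon\rfloor$. For $b>2z$,*
$$\varepsilon'\le\gamma_{EJ}(z,b)\le136\varepsilon'+\frac{34}{\log(b-z)}.$$

## V. Proofs

### A. Switch Networks

A *pattern* $\Gamma$ is a simple bipartite graph whose edge set $\mathcal F$ is partitioned into $D$ matchings $\mathcal F_1,\dots,\mathcal F_D$. Each matching has size $r$, a positive multiple of $4$. We call the two kinds of vertices *rows* and *columns*, and the elements of $\mathcal F$ *pairs*. We write $\mathcal F(u)$ for the pairs at a row or column $u$.

Let $h\ge b\ge Dr$. A *wide link* means $rh$ parallel edges. The network $\mathcal G(\Gamma,b,h)$ has the following relays and edges.

- Each row has a *bundle* of $h$ relays, each with one edge from $s$.
- Each column has a bundle of $h$ relays, each with one edge to $t$.
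- Each pair $(u,v)$ has a *switch*. It receives one edge from every relay of bundle $u$ and sends one edge to every relay of bundle $v$.
- Each matching $\mathcal F_j$ has $r/4$ *feeders* and $r/4$ *drains*. Wide links run from $s$ to each of these feeders, from each feeder to each switch of $\mathcal F_j$, from each such switch to each of these drains, and from each drain to $t$.
- There are $b-Dr$ *padding* relays, each with a wide link from $s$ and a wide link to $t$.

Every relay may be adversarial. The feeders and drains impose a fixed cost for each matching in which the adversary leaves a switch. This prevents him from leaving only a few switches from each of many matchings.

**Lemma 3.** *Let $|\mathcal Z|<b$. Either an $s$–$t$ path of wide links avoids $\mathcal Z$, or some matching has at least $r/4+1$ switches outside $\mathcal Z$. Consequently $U(b-1)\ge rh/4$.*

*Proof.* Suppose $\mathcal Z$ meets every path of wide links. It then contains all padding relays, and so fewer than $Dr$ other relays. For some $j$ it therefore contains at most $r-1$ of the switches, feeders and drains of $\mathcal F_j$. Some switch of $\mathcal F_j$ is outside $\mathcal Z$, so $\mathcal Z$ must contain all its feeders or all its drains. Hence $\mathcal Z$ contains at most $3r/4-1$ switches of $\mathcal F_j$.

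A surviving path of wide links carries flow $rh$. In the other case, take $h$ paths through each of $r/4+1$ surviving switches of $\mathcal F_j$, using distinct relays of the two adjacent bundles. Since $\mathcal F_j$ is a matching, no two of these paths share an edge or a bundle relay. Fewer than $b\le h$ of them meet $\mathcal Z$, so at least $rh/4$ survive. ∎

Our converses use just $D$ attacks. Let $\mathcal Z_j$ consist of the padding relays, the switches outside $\mathcal F_j$, and the feeders and drains of $\mathcal F_j$. Then
$$|\mathcal Z_j|=(b-Dr)+(D-1)r+r/2=b-r/2. \tag{1}$$
The following definition records what a code must do to resist them.

**Definition 1.** A *$\Gamma$-configuration of width $w$ and defect $\delta$* consists of finite random variables $\mathbf M$ and $\mathbf S$, a variable $\mathbf A_u$ for each row, $\mathbf B_v$ for each column, and $\mathbf O_e,\mathbf T_e$ for each pair, with these properties.

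- **(P1)** $H(\mathbf A_u)\le w$ and $H(\mathbf B_v)\le w$ for all $u,v$.
- **(P2)** Let $\mathbf Y_u=(\mathbf O_e,\mathbf T_e)_{e\in\mathcal F(u)}$ for each row $u$. Given $(\mathbf S,\mathbf A)$, the variable $\mathbf M$ and all the $\mathbf Y_u$ are mutually independent. The conditional law of $\mathbf Y_u$ depends only on $(\mathbf S,\mathbf A_u)$.
- **(P3)** Each $\mathbf B_v$ is a function of $\mathbf O(\mathcal F(v))$, and $H(\mathbf M\mid\mathbf S,\mathbf T,\mathbf B)\le\delta$.
- **(P4)** $I(\mathbf M;\mathbf S,\mathbf T,\mathbf O(\mathcal F\setminus\mathcal F_j))\le\delta$ for every $j$.

**Lemma 4.** *Let $z\ge b-r/2$. A reliable and secure sequence of codes for model E on $\mathcal G(\Gamma,b,h)$ yields $\Gamma$-configurations of width $hn$ and defect $o(n)$, in which $\mathbf M$ is the message.*

*Proof.* Assign the transmissions as follows.

- $\mathbf A_u$ is everything sent from $s$ to bundle $u$.
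- $\mathbf B_v$ is everything sent from bundle $v$ to $t$.
- $\mathbf O_e$ is the output of switch $e$ to its column bundle.
- $\mathbf T_e$ is the output of switch $e$ to its drains.
- $\mathbf S$ is the output of all feeders and padding relays.

The edge capacities give (P1).

The variable $\mathbf Y_u$ is a function of $(\mathbf S,\mathbf A_u)$ and the private variables of bundle $u$ and its switches. For different rows these sets of private variables are disjoint. They are mutually independent and independent of $(\mathbf M,\mathbf S,\mathbf A)$. This gives (P2).

Every component of $(\mathbf S,\mathbf T,\mathbf O(\mathcal F\setminus\mathcal F_j))$ travels on an edge incident to $\mathcal Z_j$. By (1) this attack is allowed, which gives (P4).

Finally, fix the private variables of the column bundles, the drains and $t$ at values for which the error probability is at most its average. This does not change the law of $(\mathbf M,\mathbf S,\mathbf A,\mathbf O,\mathbf T)$. Now $\mathbf B_v$ is a function of $\mathbf O(\mathcal F(v))$, and the decoded message is a function of $(\mathbf S,\mathbf T,\mathbf B)$. Fano's inequality gives (P3). ∎

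### B. Localized Eavesdropping: The Routing Guarantee

The *cube pattern* has rows and columns both indexed by $\{0,1\}^D\times\{1,\dots,m\}$. The matching $\mathcal F_j$ joins each row $(x,i)$ with $x_j=0$ to the column obtained by changing $x_j$ to $1$. Thus $r=2^{D-1}m$, and there are $2r$ rows and $2r$ columns.

**Lemma 5.** *Every configuration for the cube pattern satisfies $H(\mathbf M)\le4rw/D+2\delta$.*

*Proof.* Fix $j$. Call a row or column *low* if its $j$th coordinate is $0$, and *high* otherwise. Pairs in $\mathcal F_j$ join low rows to high columns. Every other pair joins low to low or high to high.

Let $\mathbf B^{\rm lo}$ collect the variables $\mathbf B_v$ of the low columns. Let $\mathbf O^{\rm hi}$ collect the variables $\mathbf O_e$ at the high rows. Put
$$\mathbf O_j=\mathbf O(\mathcal F_j),\qquad \mathbf V_j=(\mathbf S,\mathbf T,\mathbf O_1,\dots,\mathbf O_{j-1}).$$
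The tuple $(\mathbf V_j,\mathbf B^{\rm lo},\mathbf O^{\rm hi})$ is a function of the observation in (P4). Together with $\mathbf O_j$, it determines $(\mathbf S,\mathbf T,\mathbf B)$. Therefore
$$\begin{aligned}
H(\mathbf M)-2\delta&\le I(\mathbf M;\mathbf O_j\mid\mathbf V_j,\mathbf B^{\rm lo},\mathbf O^{\rm hi})\\
&\le I(\mathbf M,\mathbf A,\mathbf B^{\rm lo},\mathbf O^{\rm hi};\mathbf O_j\mid\mathbf V_j)\\
&=I(\mathbf A,\mathbf B^{\rm lo};\mathbf O_j\mid\mathbf V_j)+I(\mathbf M,\mathbf O^{\rm hi};\mathbf O_j\mid\mathbf V_j,\mathbf A,\mathbf B^{\rm lo}).
\end{aligned}$$

The last term is zero. To see this, let $\mathbf Y^{\rm lo}$ and $\mathbf Y^{\rm hi}$ collect the $\mathbf Y_u$ of the low and high rows. By (P2), $\mathbf Y^{\rm lo}$ and $(\mathbf M,\mathbf Y^{\rm hi})$ are independent given $(\mathbf S,\mathbf A)$. The remaining conditioning splits into a function of $\mathbf Y^{\rm lo}$ and a function of $\mathbf Y^{\rm hi}$, because low columns are adjacent only to low rows. Such conditioning preserves the independence. Finally, $\mathbf O_j$ is a function of $\mathbf Y^{\rm lo}$, and $\mathbf O^{\rm hi}$ is a function of $\mathbf Y^{\rm hi}$.

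Thus $H(\mathbf M)-2\delta\le I(\mathbf A,\mathbf B;\mathbf O_j\mid\mathbf V_j)$. Summing over $j$ and using the chain rule,
$$D\,(H(\mathbf M)-2\delta)\le I(\mathbf A,\mathbf B;\mathbf O\mid\mathbf S,\mathbf T)\le H(\mathbf A,\mathbf B)\le4rw.\qquad∎$$

*Proof of Theorem 1.* The lower bound follows from Lemmas 1 and 2.

For the upper bound, put $\eta=4\varepsilon+2/\log b$ and $D=\lfloor1/\eta\rfloor$. We exhibit a network with $C_E(z)\le17\eta\,U(b-1)$. If $D<16$, then $17\eta>1$ and a single edge suffices.

Otherwise, let $r$ be the least multiple of $2^{D-1}$ with $r\ge2(b-z)=2\varepsilon b$. Since $D\le1/(4\varepsilon)$ and $4^D\le b$,
$$Dr\le2\varepsilon bD+D2^{D-1}\le b/2+4^D/2\le b.$$
We may therefore form $\mathcal G(\Gamma,b,h)$ from the cube pattern, with any $h\ge b$. Our choice of $r$ gives $z\ge b-r/2$. Lemmas 4 and 5 give $C_E(z)\le4rh/D$. By Lemma 3,
$$\frac{C_E(z)}{U(b-1)}\le\frac{16}D\le\frac{17}{D+1}<17\eta.\qquad∎$$

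### C. Localized Eavesdropping: The Polynomial Gap

The cube has size exponential in $D$. The next bound is weaker in $D$, but applies to patterns with as few as $D$ rows.

**Lemma 6.** *Suppose $D\ge2$ and every $\mathcal F_j$ is a perfect matching. Then every $\Gamma$-configuration satisfies*
$$H(\mathbf M)\le rw\sqrt{2/D}+2\delta .$$

*Proof.* There are $r$ rows and $r$ columns, and every row is adjacent to $D$ distinct columns.

**Step 1: Hiding some columns.** Fix a set $\mathcal P$ of columns and an index $j$. Let $\mathcal I$ be the set of pairs whose column is outside $\mathcal P$, and put
$$\mathbf V=(\mathbf S,\mathbf T,\mathbf O(\mathcal I\setminus\mathcal F_j)),\qquad \mathbf O'=\mathbf O(\mathcal I\cap\mathcal F_j).$$
The tuple $(\mathbf V,\mathbf O',\mathbf B(\mathcal P))$ determines $(\mathbf S,\mathbf T,\mathbf B)$, and $I(\mathbf M;\mathbf V)\le\delta$ by (P4). Hence
$$H(\mathbf M)-2\delta\le w|\mathcal P|+I(\mathbf M;\mathbf O'\mid\mathbf V). \tag{2}$$

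**Step 2: Separating the rows.** Let $e_u$ be the pair of $\mathcal F_j$ at row $u$. Define
$$\mathcal I_u=\mathcal I\cap\mathcal F(u),\qquad \mathbf V_u=\big(\mathbf S,\mathbf T(\mathcal F(u)),\mathbf O(\mathcal I_u\setminus\{e_u\})\big).$$
In the next display, both sums run over the rows with $e_u\in\mathcal I$:
$$H(\mathbf O'\mid\mathbf V)\le\sum_uH(\mathbf O_{e_u}\mid\mathbf V_u),\qquad
H(\mathbf O'\mid\mathbf V,\mathbf M,\mathbf A)=\sum_uH(\mathbf O_{e_u}\mid\mathbf V_u,\mathbf A_u).$$
The inequality holds because each $\mathbf V_u$ is part of $\mathbf V$. The equality follows from (P2), because $\mathbf V$ consists of $\mathbf S$ and a separate function of each $\mathbf Y_u$. Subtracting gives
$$I(\mathbf M;\mathbf O'\mid\mathbf V)\le I(\mathbf M,\mathbf A;\mathbf O'\mid\mathbf V)\le\sum_{u:\,e_u\in\mathcal I}I(\mathbf A_u;\mathbf O_{e_u}\mid\mathbf V_u).$$

For $\mathcal J\subseteq\mathcal F(u)$, set
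$$f_u(\mathcal J)=I\big(\mathbf A_u;\mathbf O(\mathcal J)\mid\mathbf S,\mathbf T(\mathcal F(u))\big).$$
This function is nondecreasing and takes values in $[0,w]$. By the chain rule, (2) now implies
$$H(\mathbf M)-2\delta\le w|\mathcal P|+\sum_u\big[f_u(\mathcal I_u\cup\{e_u\})-f_u(\mathcal I_u\setminus\{e_u\})\big], \tag{3}$$
where the sum runs over all rows. The terms we have added are nonnegative.

**Step 3: Averaging.** Put each column in $\mathcal P$ independently with probability $\pi$. Each of the $D$ pairs at row $u$ then belongs to $\mathcal I_u$ independently with probability $1-\pi$. Let $\phi_u(\pi)=\mathbb E f_u(\mathcal I_u)$. This expectation is multilinear in the $D$ inclusion probabilities, so
$$-\phi_u'(\pi)=\sum_{e\in\mathcal F(u)}\mathbb E\big[f_u(\mathcal I_u\cup\{e\})-f_u(\mathcal I_u\setminus\{e\})\big].$$
As $j$ varies, $e_u$ runs through $\mathcal F(u)$ exactly once. Averaging (3) over $\mathcal P$ and $j$ gives
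$$H(\mathbf M)-2\delta\le rw\pi-\frac1D\sum_u\phi_u'(\pi).$$
Now average over $\pi\in[0,a]$, where $a=\sqrt{2/D}\le1$. Since $\phi_u(0)-\phi_u(a)\le w$,
$$H(\mathbf M)-2\delta\le rw\Big(\frac a2+\frac1{aD}\Big)=rw\sqrt{2/D}.\qquad∎$$

*Proof of Theorem 2.* Put $\eta=4\varepsilon+2/\sqrt b$ and $D=\lfloor1/\eta\rfloor$. We exhibit a network with $C_E(z)\le\sqrt{33\eta}\,U(b-1)$. This suffices, because $\sqrt{33\eta}\le12\sqrt\varepsilon+9b^{-1/4}$. If $D<32$, then $33\eta>1$ and a single edge works.

Otherwise, let $r$ be the least multiple of $4$ with $r\ge\max\{2\varepsilon b,D\}$. Then $r\le2\varepsilon b+2D$. Since $D\le1/(4\varepsilon)$ and $D\le\sqrt b/2$, we have $Dr\le b$. We also have $z\ge b-r/2$.

Index rows and columns by $\mathbb Z_r$, and let $\mathcal F_j=\{(u,u+j):u\in\mathbb Z_r\}$ for $1\le j\le D$. These are disjoint perfect matchings. For $\mathcal G(\Gamma,b,b)$, Lemmas 3, 4 and 6 give
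$$\frac{C_E(z)}{U(b-1)}\le\sqrt{\frac{32}D}\le\sqrt{\frac{33}{D+1}}<\sqrt{33\eta}.$$
For the last assertion take $b=z+1$, so that $\sqrt\varepsilon=b^{-1/2}\le b^{-1/4}$. ∎

*Proof of Theorem 3.* Index rows and columns by $\mathbb Z_q^2$. Partition the complete bipartite graph into the perfect matchings
$$\mathcal F_{(a,c)}=\{(u,v):\ u_1+v_2=a,\ \ u_2+v_1=c\},\qquad (a,c)\in\mathbb Z_q^2 .$$
For every $(\alpha,\beta)\in\mathbb Z_q^2$, each matching has exactly one pair with $u_1=\alpha$ and $v_1=\beta$. Here $r=D=q^2$. Use $\mathcal G(\Gamma,b,h)$ with $b=q^4$ and $h=qb$, so that $z=b-r/2$.

*Min-cut and routing.* Lemma 3 gives $U(z)\ge U(b-1)\ge q^2h/4$. Lemma 1, with $\varepsilon=1/(2q^2)$, gives $\rho(z)\ge h/8$.

A path avoiding $\mathcal Z_j$ starts with one of the $rh$ edges from $s$ to the row bundles, so $U(z)\le q^2h$. Its unique switch belongs to $\mathcal F_j$, so no path avoids two of the sets $\mathcal Z_j$. For any feasible flow, some $\mathcal Z_j$ is therefore avoided by at most $rh/D=h$ units. Thus $\rho(z)\le h$.

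*Capacity.* Lemmas 4 and 6 give $C_E(z)\le\sqrt2\,qh$. For the lower bound, label the relays of each bundle by $\mathbb Z_q\times\{1,\dots,b\}$. For each $(\alpha,\beta)\in\mathbb Z_q^2$ and $1\le i\le b$, form a thread containing:

- one edge of every wide link, not shared with any other thread;
- for every pair $(u,v)$ with $u_1=\alpha$ and $v_1=\beta$, the path through relay $(\beta,i)$ of bundle $u$, switch $(u,v)$, and relay $(\alpha,i)$ of bundle $v$.

There are $q^2b\le rh$ threads, so the wide links have enough edges. Every bundle relay belongs to exactly one thread, and so the threads are edge-disjoint.

Let $|\mathcal Z|\le z$. If a path of wide links avoids $\mathcal Z$, then every thread contains a path avoiding it. Otherwise, Lemma 3 supplies $r/4+1$ surviving switches in one matching. They have distinct values of $(u_1,v_1)$. The $(r/4+1)b$ associated paths therefore lie in distinct threads and use distinct bundle relays. Fewer than $b$ of them meet $\mathcal Z$. Lemma 2 with $\tau=1$ gives $C_E(z)\ge rb/4=qh/4$. ∎

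### D. Jamming

*Proof of Theorem 4.*

**Achievability.** We use the hash-and-discard scheme of [2], with the hashes sent separately. Scale the flow of Lemma 1 by an integer $\tau$ so that all path flows and $\lambda=\tau zU(b-1)/b$ are integers. This gives $m=\tau U(b-1)$ paths, of which at most $\lambda$ meet $\mathcal Z$.

The source sends one packet of $\ell$ symbols from $\mathbb F_{2^\ell}$ along each path, using a Reed–Solomon code of dimension $m-\lambda$ across the packets. After they have arrived, it chooses a uniform field element. It regards each packet as a polynomial and evaluates it at that element.

Since $U(2z)>0$, Menger's theorem provides either a direct edge or $2z+1$ internally disjoint paths. The source sends the element and the evaluations along these, and the terminal recovers them by majority. Even in model O, the received packets were fixed before the element was revealed. Each altered packet therefore passes its check with probability at most $\ell/2^\ell$. The terminal decodes from the packets that pass. The checks take $O(\ell)$ bits and the packets have $\ell^2$ bits, so the rate tends to $(m-\lambda)/\tau=\varepsilon U(b-1)$.

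In model EJ, make the lowest $\lambda$ coefficients of each Reed–Solomon polynomial uniformly random. Any $\lambda$ packets are then independent of the message, and the checks leak $o(n)$ bits. The rate tends to $(m-2\lambda)/\tau=\varepsilon'U(b-1)$.

**Converse for J and O.** It suffices to treat J, by a symmetrization argument. Build a network with:

- $b$ *gates*, each with $h$ edges from $s$;
- $h$ *collectors*, each with an edge from every gate and one edge to $t$;
- $2z+1$ further relays, each with one edge from $s$ and one to $t$.

Then $U(2z)>0$ and $U(b-1)\ge h-b$.

Choose $L=\lfloor1/\varepsilon\rfloor$ disjoint sets $\mathcal J_1,\dots,\mathcal J_L$, each of $b-z$ gates. Run $L$ independent copies of the source, with messages $\mathbf M_1,\dots,\mathbf M_L$. Let copy $i$ drive the honest encoders of the gates in $\mathcal J_i$, and let any remaining gates send zeros. Let $\mathbf B$ be the resulting output of the collectors.

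A jammer holding the $z$ gates outside $\mathcal J_i$ can produce exactly this experiment, with $\mathbf M_i$ as the true message. By Fano's inequality,
$$H(\mathbf M_i)\le I(\mathbf M_i;\mathbf B)+(2z+1)n+o(n).$$
Independence of the messages gives $\sum_iI(\mathbf M_i;\mathbf B)\le H(\mathbf B)\le hn$. Hence $C_J(z)\le h/L+2z+1$. Let $h\to\infty$.

**Converse for EJ.** Apply the proof of Theorem 1 with $b-z$ in place of $b$. The margin is $(b-2z)/(b-z)\le2\varepsilon'$. If that proof uses a single edge, the claimed bound exceeds $1$ and there is nothing to show.

Otherwise it produces $\mathcal G(\Gamma,b-z,h)$, and we may take $h=b$. Adding $z$ padding relays gives $\mathcal G(\Gamma,b,h)$, which has $U(b-1)\ge rh/4$. An EJ code on the larger network must decode when the added relays send zeros. It must also be secret against passive attacks elsewhere. The outputs of the added relays reach only $t$, so deleting them gives a reliable and secure code for model E on the smaller network. The bound in the proof of Theorem 1 now applies. ∎

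## VI. Beyond Directed Networks

One might hope that two-way communication removes the gap. For linear protocols it does not.

Consider the key-relay model used for quantum key distribution networks [7]. The graph is undirected, and each edge supplies its endpoints with $\ell$ shared symbols of a finite field $\mathbb F$. Nodes may also hold private symbols. All symbols are independent and uniform.

Nodes speak in a fixed order on a public channel of unlimited capacity. Each announcement is a linear function of the speaker's symbols and the earlier announcements. Finally, $s$ and $t$ compute the same uniform key in $\mathbb F^k$ by linear maps. The key must be independent of the transcript together with the symbols held by any $z$ relays. The rate is $k/\ell$.

**Theorem 5.** *The upper bounds of Theorems 1 and 2 also hold for linear key-relay protocols, with $U$ computed in the undirected graph.*

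*Proof.* Use the same networks and ignore edge directions, which cannot decrease $U$. We keep the directions only to fix signs.

Let $\xi$ be the vector of all symbols, and $\xi_v$ the part held by node $v$. By induction over the announcements, the subspace on which the transcript vanishes has the form
$$\mathcal N=\{\xi:\ L_v\xi_v=0\text{ for every }v\}.$$
On $\mathcal N$ the key equals $K_s\xi_s=K_t\xi_t$ for some matrices $K_s,K_t$. Hence there are matrices $N_v$ such that
$$K_t\xi_t-K_s\xi_s+\sum_vN_vL_v\xi_v=0\qquad\text{for all }\xi .$$

Group the terms by node. A private symbol occurs at only one node, so its coefficient is zero. The symbols $\xi_a$ of an edge $a$ have some coefficient $G_a$ at its head and $-G_a$ at its tail. For $\xi\in\mathcal N$, the vectors $G_a\xi_a\in\mathbb F^k$ thus obey flow conservation at every relay, and the net flow out of $s$ is the key. For the single-edge network this gives $k\le\ell$.

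Now consider $\mathcal G(\Gamma,b,h)$. For a row $u$, let $\mathcal W_u$ be the sum of the images of $G_a$ over the edges from $s$ to its bundle. For a column $v$, define $\mathcal W_v$ in the same way from the edges to $t$. Each of these spaces has dimension at most $h\ell$.

By secrecy, the key is still uniform given that the transcript and all symbols of $\mathcal Z_j$ are zero. Every vector of $\mathbb F^k$ is therefore the value of a flow that vanishes on the edges incident to $\mathcal Z_j$. In such a flow, for each $(u,v)\in\mathcal F_j$, the net vector from $s$ into bundle $u$ equals the net vector from bundle $v$ to $t$. No other part of the network carries net flow from $s$. Consequently
$$\sum_{(u,v)\in\mathcal F_j}(\mathcal W_u\cap\mathcal W_v)=\mathbb F^k\qquad\text{for every }j. \tag{4}$$

Choose independent uniform vectors $\mathbf O_{(u,v)}\in\mathcal W_u\cap\mathcal W_v$ for $(u,v)\in\mathcal F$. Let $\mathbf A_u$, $\mathbf B_v$ and $\mathbf M$ be their row sums, column sums and total sum. Let $\mathbf S$ and $\mathbf T$ be constant.

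Properties (P1)–(P3) hold with $w=h\ell\log|\mathbb F|$ and $\delta=0$. By (4), $\mathbf M$ is uniform on $\mathbb F^k$ given $\mathbf O(\mathcal F\setminus\mathcal F_j)$, which gives (P4). Lemma 5 now gives $k/\ell\le4rh/D$ for the cube pattern. Lemma 6 gives $k/\ell\le rh\sqrt{2/D}$ for the pattern of Theorem 2. These are the bounds used in the proofs of Theorems 1 and 2. ∎

Three questions remain open. We have shown that $1/(z+1)\le\gamma_E(z,z+1)\le21(z+1)^{-1/4}$, but we do not know the correct exponent. Theorem 5 does not cover nonlinear interactive protocols. Finally, the switch network relies on one adversarial node seeing many links, so it does not settle whether a similar gap exists for $z$ tapped links of unequal capacities.
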